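# Choosing the validation criterion in cross-validation: with four or more folds the likelihood overfits least

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation allows a model to be estimated with one criterion and validated with another. We ask whether this freedom can reduce overfitting. Two regular nested model structures are compared, the smaller one contains the system, and the parameters are estimated by maximum likelihood. The validation criterion may be any smooth, nondegenerate criterion whose expectation is minimized by the true parameters.

For $k$-fold cross-validation with $k\ge4$, and for its reversed form, we find the exact range of the limiting probability of selecting the larger structure. The lower end is a tail probability of an $F$ distribution, attained by validating with the likelihood. The upper end is $1/2$. For $k=2$ and $k=3$ the lower bound is false. For the trace approximation of cross-validation with many long folds, no such criterion overfits less than Akaike's criterion.

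## 1. INTRODUCTION

A structure selection rule based on cross-validation has two ingredients: the criterion used to fit the models and the criterion used to score them. Janssen, Stoica, Söderström and Eykhoff (1987), extending Stoica et al. (1986), allowed the two to differ, so that the score can reflect what the model is for. One may, for instance, fit by equation error and score by output error. They studied two rules, one that estimates on all folds but one, and one that estimates on a single fold. When both criteria are the Gaussian likelihood, they related these rules to Akaike's criterion and its generalized form.

With equal criteria, such rules are known to overfit with positive limiting probability; see Shibata (1976), Stone (1977), Shao (1993) and Zhang (1993). The usual remedies change the splitting ratio or add a penalty. The framework of Janssen et al. suggests a different question. *If the folds and the maximum likelihood estimator are kept, can a better validation criterion make overfitting rarer?*

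We answer this for two nested structures, the smaller of which contains the system. For both rules, **the likelihood is optimal in every regular problem if and only if there are at least four folds.** For $k\ge4$ we also determine all the overfitting probabilities that can occur, and all the optimal criteria. I am not aware of an earlier treatment of this optimization over validation criteria.

The problem reduces to an extremal problem for Gaussian quadratic forms. The closest earlier result is that of Bakirov (1995): a positive form with given trace and at most $d$ terms is least likely to exceed twice its mean when its $d$ weights are equal. See also Bock et al. (1987), Székely and Bakirov (2003), and Roosta-Khorasani and Székely (2015). In our setting this covers infinitely many folds and a validation gradient that is asymptotically a linear function of the score. A general criterion adds independent noise and makes the form indefinite. A finite number of folds also makes the threshold random. Hallman (2024) treats indefinite forms, but under norm constraints and beyond a threshold that is not determined explicitly. From this literature we borrow the idea of differentiating a tail probability with respect to the weights and then using unimodality.

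Section 2 lists the assumptions. Section 3 treats a fixed number of folds, and section 4 many folds. Section 5 discusses the scope of the results. Appendix A collects facts about quadratic forms, and appendix B contains the proofs.

### Notational conventions

A subscript $\theta$ denotes differentiation. We write $A\succeq0$ for a positive semidefinite matrix. A scalar function of a symmetric matrix acts on its eigenvalues. The divided difference of $g$ is $g[\lambda,\mu]$, with $g[\lambda,\lambda]=g'(\lambda)$. Chi-square variables appearing in one expression are independent.

## 2. PRELIMINARIES AND ASSUMPTIONS

The larger structure $\mathcal M'$ has parameter $\theta=(\eta,\zeta)$, with $\zeta\in\mathbb R^d$. The smaller structure $\mathcal M$ is given by $\zeta=0$; the vector $\eta$ may be absent. Let $l(t,\theta)$ and $f(t,\theta)$ be the estimation and validation losses at time $t$, and put

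$$V(\theta)=\frac1N\sum_{t=1}^N l(t,\theta),\qquad J(\theta)=\frac1N\sum_{t=1}^N f(t,\theta).$$

The $N=km$ time instants are split into consecutive folds $I_1,\dots,I_k$ of length $m$. In a given structure, let $\hat\theta_p$ minimize the sum of $l$ over $I_p$, and let $\hat\theta_{-p}$ minimize it over the complement. The two criteria are

$$C_I=\sum_{p}\sum_{t\in I_p}f(t,\hat\theta_{-p}),\qquad C_{II}=\sum_p\sum_{t\notin I_p}f(t,\hat\theta_p).$$

A rule *overfits* if its criterion is smaller for $\mathcal M'$ than for $\mathcal M$. Limits are taken as $m\to\infty$.

**Assumption 1.** Up to a factor not depending on $\theta$, the density of the data is $e^{-NV(\theta)}$. The true parameter $\theta^*=(\eta^*,0)$ is an interior point. All the estimates, in both structures, converge to it in probability.

**Assumption 2.** Near $\theta^*$ the losses are twice continuously differentiable, and $E_\theta V_\theta(\theta)=E_\theta J_\theta(\theta)=0$. These identities may be differentiated under the integral sign at $\theta^*$.

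**Assumption 3.** The averages of $l_{\theta\theta}$ and $f_{\theta\theta}$ over each fold converge in probability, uniformly near $\theta^*$, to continuous functions. Their values at $\theta^*$ are $\lim EV_{\theta\theta}(\theta^*)$, which is positive definite, and $H=\lim EJ_{\theta\theta}(\theta^*)\succeq0$.

By a linear change of parameters preserving the subspace $\zeta=0$, we make the first matrix the identity. In these coordinates we require the $(\zeta,\zeta)$ block $A$ of $H$ to be nonzero. This is automatic when $H$ is positive definite. The $(\zeta,\eta)$ block is denoted by $H_{21}$.

**Assumption 4.** The vectors $-m^{-1/2}\sum_{t\in I_p}(l_\theta,f_\theta)(t,\theta^*)$, $p=1,\dots,k$, converge jointly in distribution to independent centred Gaussian vectors $(X_p,Y_p)$. Their common covariance matrix is the limit of that of $\sqrt N\,(V_\theta,J_\theta)(\theta^*)$.

**Remark 2.1.** Assumption 2 expresses that the validation criterion is *proper*: its expectation is stationary at the parameter that generated the data. Examples are weighted squared errors of optimal one-step or multi-step predictors, and squared output errors in open loop. The other assumptions are the usual regularity conditions. They allow dependent and multivariable data.

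Differentiating the identities in Assumption 2 gives $EV_{\theta\theta}=N\,EV_\theta V_\theta^T$ and $EJ_{\theta\theta}=N\,EJ_\theta V_\theta^T$. This is the classical information identity for estimating functions (Godambe, 1960). Hence

$$X_p\sim N(0,I),\qquad Y_p=HX_p+U_p,\qquad U_p\text{ independent of }X_p. \tag{2.1}$$

Let $\Sigma$ be the covariance matrix of the $\zeta$-part of $U_p$. The choice $f=l$ gives $H=I$ and $\Sigma=0$.

## 3. OVERFITTING WITH A FIXED NUMBER OF FOLDS

Throughout, $n=k-1$ and

$$\kappa=\begin{cases}1/n^2&\text{for }C_I,\\ 1&\text{for }C_{II},\end{cases}\qquad b=\kappa+\frac2n,\qquad c=nb .$$

Thus $c=(2k-1)/(k-1)$ for the first rule and $c=k+1$ for the second. In both cases $c>2$.

### 3.A The limiting probability

Consider

$$S=Z_0^TAZ_0+2Z_0^TW_0-\sum_{p=1}^n\bigl(b\,Z_p^TAZ_p+2Z_p^TW_p\bigr). \tag{3.1}$$

Here all vectors are independent, $Z_p\sim N(0,I_d)$, $W_0\sim N(0,\Sigma_0)$, and $W_p\sim N(0,\Sigma_1)$ for $p\ge1$.

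**Theorem 3.1.** Under Assumptions 1–4, with $k\ge2$ fixed, the overfitting probability of either rule converges to $\Pr(S>0)$, where

$$\Sigma_0=\Sigma,\qquad \Sigma_1=\Sigma/n^2+(\kappa+1/n)^2H_{21}H_{21}^T .$$

*Proof:* See appendix B.

For $f=l$ the limit is

$$P_0=\Pr(F_{d,nd}>c).$$

**Example 3.1.** Let $y(t)=\theta+e(t)$, where the $e(t)$ are independent $N(0,I_d)$ vectors, and let $\mathcal M$ be given by $\theta=0$. With $r=y(t)-\theta$, validate with the robust loss

$$f=\sum_{i=1}^d\frac{1-e^{-\beta r_i^2/2}}{\beta},\qquad\beta>0,$$

and with $f=|r|^2/2$ for $\beta=0$. The data are independent and the loss is smooth and symmetric, so Assumptions 1–4 hold. Gaussian integration gives

$$A=aI,\quad \Sigma=a^2\sigma^2I,\qquad a=(1+\beta)^{-3/2},\quad \sigma^2=\frac{(1+\beta)^3}{(1+2\beta)^{3/2}}-1 .$$

As $\beta$ ranges over $[0,\infty)$, so does $\sigma$.

**Example 3.2.** Let $y(t)=\zeta y(t-1)+\eta u(t-1)+e(t)$, where $u$ and $e$ are independent standard Gaussian white noises, $\zeta^*=0$ and $\eta^*\ne0$. Estimate by equation error and validate by output error, each squared and halved.

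At $\theta^*$, the $\zeta$-components of $-l_\theta$ and $-f_\theta$ are $y(t-1)e(t)$ and $\eta^*u(t-2)e(t)$. After normalization,

$$A=\frac{\eta^{*2}}{1+\eta^{*2}},\qquad \Sigma=A-A^2,\qquad H_{21}=0 .$$

The limit is therefore that of example 3.1 with $d=1$ and $\sigma=1/|\eta^*|$. Here $\sigma^2$ is the noise-to-signal ratio.

### 3.B Four or more folds

**Theorem 3.2.** Let $n\ge3$, and let $b$ have either of the two values above. If $A\succeq0$, $A\ne0$, $\Sigma_0\succeq0$ and $\Sigma_1\succeq\Sigma_0/n^2$, then

$$P_0\le\Pr(S>0)<\tfrac12 .$$

Equality holds on the left if and only if $A$ is a multiple of $I$ and $\Sigma_0=\Sigma_1=0$.

*Proof:* See appendix B.

**Theorem 3.3.** Let Assumptions 1–4 hold, with $k\ge4$ fixed. For either rule:

1. The limiting overfitting probability lies in $[P_0,\frac12)$.
2. It equals $P_0$ if and only if the $\zeta$-part of $Y_p$ is a positive multiple of the $\zeta$-part of $X_p$. In particular, $f=l$ is optimal.
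3. For every $d$, each value in $[P_0,\frac12)$ occurs in example 3.1.

*Proof:* See appendix B.

**Remark 3.1.** Suppose a list of candidates contains $\mathcal M$ and a structure $\mathcal M'$ with one more parameter. The limiting probability of selecting $\mathcal M$ is then at most $1-P_0$, for every validation criterion satisfying the assumptions. For ordinary five-fold cross-validation this ceiling is $\Pr(F_{1,4}\le9/4)=0.792$.

### 3.C Two or three folds

**Theorem 3.4.** Let $k=2$ or $k=3$. In example 3.1 with $d=1$ and sufficiently small $\beta>0$, both rules have limiting overfitting probability strictly below $P_0$.

*Proof:* See appendix B.

With very few folds, then, a slightly noisy validation criterion can overfit less than the likelihood.

## 4. MANY FOLDS AND THE AKAIKE CRITERION

For large $k$, Janssen et al. (1987) replace $C_I/N$ by a criterion that needs only the full-sample estimate $\hat\theta$:

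$$C_1=J(\hat\theta)+\frac1{N^2}\sum_{p=1}^k z_p^TV_{\theta\theta}^{-1}(\hat\theta)\,w_p,\qquad w_p=\sum_{t\in I_p}l_\theta(t,\hat\theta),\quad z_p=\sum_{t\in I_p}f_\theta(t,\hat\theta).$$

We now let both $k$ and $m$ tend to infinity. Assumptions 1–4 are imposed on the whole sample, regarded as a single fold. We also need the fold sums to estimate the long-run covariance in (2.1).

**Assumption 5.** In each structure, $N^{-1}\sum_pw_pz_p^T$ converges in probability to the corresponding principal block of $H$.

**Theorem 4.1.** Under Assumptions 1–5, the overfitting probability of $C_1$ converges to

$$P_\infty=\Pr\bigl(Z^TAZ+2Z^TW>2\operatorname{tr}A\bigr),$$

where $Z\sim N(0,I_d)$ and $W\sim N(0,\Sigma)$ are independent. Moreover,

$$\Pr(\chi^2_d>2d)\le P_\infty<\tfrac12 ,$$

and every value in this interval occurs. The lower bound is the limiting overfitting probability of Akaike's criterion, and it is attained by $f=l$.

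*Proof:* See appendix B.

For $d=1$, therefore, none of these criteria selects correctly with limiting probability above $\Pr(\chi_1^2\le2)\approx0.843$.

**Remark 4.1.** The optimality of the likelihood concerns a pair of structures. In the model of example 3.1, consider the chain in which the $j$-th structure frees the first $j$ coordinates, and validate with $f=\sum_j\varepsilon^jr_j^2/2$. The limiting gain of structure $j$ over the smallest one is $\sum_{i\le j}\varepsilon^i(Z_i^2-2)$. As $\varepsilon\to0$, the probability of selecting the smallest structure tends to the ceiling $0.843$. This value is thus the exact supremum for such a chain. For a long chain, Akaike's criterion gives about $0.71$ (Shibata, 1976).

## 5. CONCLUDING REMARKS

With maximum likelihood estimation and at least four folds, changing the validation criterion cannot reduce the limiting overfitting probability between two nested structures below that of the likelihood. It can raise this probability to any value short of one half. Example 3.2 shows that the upper end is approached by a familiar procedure: output-error validation at a low signal-to-noise ratio.

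The results concern overfitting when the smaller structure is correct. They do not compare the risks of the selected models when the system lies outside that structure, where a criterion tailored to the intended use may still be preferable. They also rely on the efficiency of the estimator, through (2.1), and so do not cover general instrumental variable estimates.

## APPENDIX A: Some results on Gaussian quadratic forms

Let $M$ be an indefinite symmetric matrix of rank at least 3, with eigenvalues $\lambda_j$ counted with multiplicity. For independent standard Gaussian $\xi_j$, put

$$S=\sum_j\lambda_j\xi_j^2,\qquad P(M)=\Pr(S>0),\qquad \psi(s)=\prod_j(1-\lambda_js)^{-1/2}.$$

The density $\rho$ of $S$ is continuous, and $\rho(0)>0$. Define

$$\langle\phi\rangle=\frac1{4\pi\rho(0)}\int_{-\infty}^\infty\phi(iy)\psi(iy)\,dy,\qquad g(\lambda)=\Bigl\langle\frac1{1-\lambda s}\Bigr\rangle=\frac{E\rho(-\lambda\chi_2^2)}{\rho(0)} .$$

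Then $g(0)=1$. Weighting $\chi_1^2$ by its own value turns it into $\chi_3^2$, so

$$g(\lambda_j)=E(\xi_j^2\mid S=0).$$

**Lemma A.1.**

(a) $P$ is continuously differentiable near $M$, and $dP=\rho(0)\operatorname{tr}(g(M)\,dM)$.

(b) The following identities hold, the last one for $\lambda\ne0$:

$$\sum_j\lambda_jg(\lambda_j)=0, \tag{A.1}$$

$$\sum_j\bigl(g(\lambda_j)-1\bigr)=-2, \tag{A.2}$$

$$2g(\lambda)+2\lambda g'(\lambda)+\sum_j\lambda_j\,g[\lambda,\lambda_j]=0. \tag{A.3}$$

(c) The function $g$ increases strictly up to a single peak and then decreases strictly.

(d) Let $-\nu$ be an eigenvalue of multiplicity at least 2. If $0<\mu\le\nu$ and $g(\mu)=g(-\nu)$, then $g\le2g(\mu)$ on $[0,\infty)$.

*Proof.* (a) Differentiate $P=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\psi(iy)\,dy/y$. This is justified because $|\psi(iy)|=O(|y|^{-3/2})$, locally uniformly in $M$.

(b) Integrate $(\phi\psi)'$ along the imaginary axis, for $\phi=1$, $\phi=s$ and $\phi=s/(1-\lambda s)$.

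(c) The law of $S$ is self-decomposable, and such laws are unimodal (Yamazato, 1978). Hence $\rho/\rho(0)-\gamma$ changes sign at most twice, for every $\gamma>0$. On each half-line, $g-\gamma$ is a positive multiple of a Laplace transform of this function restricted to the opposite half-line.

By Descartes' rule, a Laplace transform has no more zeros than its integrand has sign changes. So $g$ takes each value $\gamma\ne1$ at most twice, and the value 1 at most three times. Since $g$ is positive, continuous and tends to zero at $\pm\infty$, (c) follows.

(d) The product $\rho(0)g(\lambda)$ is the density of $S+\lambda\chi_2^2$ at zero. The density of $\lambda\chi_2^2-\nu\chi_2^2$, multiplied by $2(\lambda+\nu)$, equals $e^{-x/2\lambda}$ for $x>0$ and $e^{x/2\nu}$ for $x<0$. This is nondecreasing in $\lambda$, and therefore so is $(\lambda+\nu)g(\lambda)$ on $[0,\infty)$. The bound follows for $0\le\lambda\le\mu$. For $\lambda\ge\mu$, (c) gives $g(\lambda)\le g(\mu)$. ∎

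**Lemma A.2.**

(a) If $\alpha>0$ is an eigenvalue and $-\nu<0$ is an eigenvalue of multiplicity at least 2, then $2g(-\nu)\ge\alpha/(\alpha+\nu)$.

(b) If $\alpha_1>\alpha_2>0$ are eigenvalues and $g(\alpha_1)\le1$, then $g(\alpha_2)<13/8$.

*Proof.* (a) Let $X$ be the sum of the squares of two coordinates belonging to $-\nu$. Condition on $S=0$ and on all coordinates except these two and one belonging to $\alpha$. Then $X$ has density proportional to

$$(x+t)_+^{-1/2}e^{-(1+\nu/\alpha)x/2},\qquad x>0,$$

for some real $t$. For $t=0$ its mean is $\alpha/(\alpha+\nu)$. For $t<0$ this law is shifted to the right. For $t>0$ it is multiplied by an increasing factor. Hence $2g(-\nu)=E(X\mid S=0)\ge\alpha/(\alpha+\nu)$.

(b) Put $\tau=\alpha_2/\alpha_1$. Condition on $S=0$ and on the other coordinates, so that $\alpha_1\xi_1^2+\alpha_2\xi_2^2=T$ is fixed. Write $\alpha_1\xi_1^2=T(1+\cos\varphi)/2$. The density of $\varphi$ is proportional to $e^{z\cos\varphi}$, where $z=T(1-\tau)/(4\alpha_2)$.

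The mean of $\cos\varphi$ is the ratio $u=\mathrm I_1(z)/\mathrm I_0(z)$ of modified Bessel functions. The conditional means $x_i$ of $\xi_i^2$ therefore satisfy

$$(1-\tau)x_2=2z(1-u),\qquad \frac{\tau x_2}{x_1}=\frac{1-u}{1+u}.$$

Amos (1974) proved that $u\ge z/(1+\sqrt{1+z^2})$, that is, $z(1-u^2)\le2u$. Hence $(1-\tau)x_2\le2-2\tau x_2/x_1$, or

$$x_2\le\frac{2x_1}{(1-\tau)x_1+2\tau}.$$

The right side is concave and increasing in $x_1$, and the mean of $x_1$ is $g(\alpha_1)\le1$. Jensen's inequality gives $g(\alpha_2)\le2/(1+\tau)$. This proves (b) for $\tau>3/13$.

Next let $w=z(1-u)$. The Riccati equation $u'=1-u/z-u^2$ gives $w'=1-2w+w^2/z$. At a point where $w=5/8$, this derivative is positive if $z<25/16$ and negative if $z>25/16$. So if $w\ge5/8$ anywhere, then $w(25/16)\ge5/8$.

However, the power series give $\mathrm I_1(25/16)>1.04$ and $\mathrm I_0(25/16)<1.72$. Thus $u(25/16)>3/5$, and $w(25/16)<5/8$. It follows that $w<5/8$ everywhere, and that $g(\alpha_2)<5/(4(1-\tau))$. This proves (b) for $\tau\le3/13$. ∎

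The next proof moves the integration to a contour on which the transform is real. This is the method of steepest descent; Tang (2024) uses such a contour for sums of exponential variables.

**Lemma A.3.** Suppose that $\operatorname{tr}M<0$ and $\operatorname{tr}\arctan(yM)<0$ for all $y>0$. Then $P(M)<1/2$. If $M$ has rank at least 5, then also $g'(0)>0$.

*Proof.* Let $L=\log\psi$ in the upper half-plane, and write $s=x+iy$. We have

$$\operatorname{Im}L'(s)=\frac y2\sum_j\frac{\lambda_j^2}{|1-\lambda_js|^2}>0 .$$

So $\operatorname{Im}L$ increases strictly in $x$. It is negative at $x=0$ by hypothesis, and positive for large $x$. It therefore vanishes on a smooth curve $\mathcal C$ given by $x=x(y)>0$.

As $y\to0$, the curve tends to the minimizer $s_0\in(0,1/\max\lambda_j)$ of $\psi$, and $\psi(s_0)<1$. Along $\mathcal C$ the function $L$ is real, and $1=(dL/dy)\operatorname{Im}(1/L')$. Thus $\psi$ decreases strictly along $\mathcal C$, from $\psi(s_0)$ to 0.

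Move the inversion integral to $\mathcal C$ and integrate by parts:

$$P(M)=\frac1\pi\operatorname{Im}\int_{s_0}^{s_0+i\infty}\psi\,\frac{ds}s=\frac1\pi\int_{\mathcal C}\arg s\,(-d\psi)<\frac12 .$$

For rank at least 5, move the path below to $[0,s_0]$ followed by $\mathcal C$. The real segment contributes nothing, so

$$2\pi\rho(0)g'(0)=\operatorname{Im}\int_0^{i\infty}s\psi\,ds=\int_{\mathcal C}xy\,(-d\psi)>0 .$$

In both cases the terms at infinity vanish, because $\psi(s)=O(|s|^{-\operatorname{rank}M/2})$ for $y\ge1$. ∎

## APPENDIX B: Proofs

### Proof of theorem 3.1

Let $\Pi$ be the identity for $\mathcal M'$, and the projection onto the $\eta$-coordinates for $\mathcal M$. Let $T=(\mathbf 1\mathbf 1^T-I_k)/n$ act on the fold index. Taylor expansion of the estimating equations gives, jointly in distribution,

$$\sqrt m(\hat\theta_p-\theta^*)\to\Pi X_p,\qquad \sqrt m(\hat\theta_{-p}-\theta^*)\to\Pi(TX)_p .$$

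Similarly, uniformly for bounded $x$,

$$2\sum_{t\in I_p}\bigl[f(t,\theta^*+x/\sqrt m)-f(t,\theta^*)\bigr]\to x^THx-2x^TY_p .$$

The eigenvalues of $T$ are $1$, once, and $-1/n$, $n$ times. Rotate the fold index to an orthonormal eigenbasis, labelled $0,\dots,n$. This preserves the joint law of the $(X_p,Y_p)$. After subtracting $2NJ(\theta^*)$, both $2C_I$ and $2C_{II}/n$ converge to

$$X_0^T\Pi H\Pi X_0-2X_0^T\Pi Y_0+\sum_{p=1}^n\Bigl(\kappa X_p^T\Pi H\Pi X_p+\frac2nX_p^T\Pi Y_p\Bigr),$$

each with its own $\kappa$.

Write $X_p=(X_p^\eta,Z_p)$, insert (2.1), and subtract the value for $\mathcal M'$ from that for $\mathcal M$. The result is (3.1), with

$$W_0=U_0^\zeta,\qquad W_p=U_p^\zeta/n+(\kappa+1/n)H_{21}X_p^\eta .$$

Since $A\ne0$, the law of $S$ is continuous, and the probabilities converge. ∎

### Proof of theorem 3.2

Write $\Sigma_i=B_iB_i^T$, with $B_i$ square. Then $S$ is a Gaussian quadratic form with matrix $M=\operatorname{diag}(M_0,M_1,\dots,M_1)$, where $M_1$ occurs $n$ times and

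$$M_0=\begin{pmatrix}A&B_0\\B_0^T&0\end{pmatrix},\qquad M_1=\begin{pmatrix}-bA&B_1\\B_1^T&0\end{pmatrix}.$$

In steps 1–5 we drop the condition $\Sigma_1\succeq\Sigma_0/n^2$, and allow all nonzero triples $(A,B_0,B_1)$ with $A\succeq0$. The function $P$ is continuous and scale invariant, so it attains its extrema. If $A=0$, then $P=1/2$ by symmetry. If $A\ne0$, then $M$ is indefinite of rank at least 4, and appendix A applies.

Put $G_i=g(M_i)$, let $G_i^{11}$ be its upper left block, and let $K=\operatorname{diag}(I_d,-I_d)$.

**Step 1. Stationary points.** Suppose that $A\ne0$ and that $P$ is stationary in $B_0$ and $B_1$. By lemma A.1(a), each $G_i$ is block diagonal, so it commutes with $K$.

Let $v=(v_1,v_2)$ be a unit eigenvector of $M_0$ with eigenvalue $-\delta<0$. Then $Kv$ lies in the same eigenspace of $G_0$, and

$$(Kv)^TM_0(Kv)=2v_1^TAv_1+\delta\ge\delta .$$

That eigenspace is spanned by eigenvectors of $M_0$. Together with lemma A.1(c), this gives:

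> (i) For each eigenvalue $-\delta<0$ of $M_0$ there is an eigenvalue $\alpha\ge\delta$ of $M_0$ with $g(\alpha)=g(-\delta)<1$.

In the same way, for each eigenvalue $\mu>0$ of $M_1$ there is an eigenvalue $-\nu\le-\mu$ of $M_1$ with $g(-\nu)=g(\mu)$. It has multiplicity at least $n$ in $M$.

By (i), every eigenvalue of $G_0$ is a value of $g$ on $[0,\infty)$. So lemma A.1(d) yields $G_0\preceq2g(\mu)I$. The derivative of $P$ along $A+\varepsilon ee^T$ is $\rho(0)\,e^T(G_0^{11}-cG_1^{11})e$. Since $c>2$, we obtain:

> (ii) Let $\mu>0$ be an eigenvalue of $M_1$, and let $(e,0)\ne0$ be an eigenvector of $G_1$ with eigenvalue $g(\mu)$. Then the derivative of $P$ along $A+\varepsilon ee^T$ is negative.

**Step 2. The upper bound.** If the bound fails, $P$ has a maximizer with $A\ne0$ and $P\ge1/2$. We first show that $AB_1=0$ there.

Let $\mathcal E$ be an eigenspace of $G_1$. It is invariant under $M_1$ and $K$. It is therefore invariant under $D=\operatorname{diag}(A,0)$ and under the off-diagonal part $O$ of $M_1$.

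- If $M_1\preceq0$ on $\mathcal E$, then $O=0$ on $\mathcal E$, because the lower right block of $M_1$ is zero.
- Otherwise $D=0$ on $\mathcal E$. Indeed, a nonzero vector of $D\mathcal E$ has the form $(e,0)$ with $e$ in the range of $A$. By (ii), the admissible change $A-\varepsilon ee^T$ would increase $P$.

Hence $DO=0$, that is, $AB_1=0$.

Now put $R=I+y^2\Sigma_0$. The Schur complement formula gives $\det(I-iyM_0)=\det(R-iyA)$. Following the arguments continuously from $y=0$, we get

$$\operatorname{tr}\arctan(yM_0)=\operatorname{tr}\arctan\bigl(yR^{-1/2}AR^{-1/2}\bigr)\le\operatorname{tr}\arctan(yA).$$

Since $AB_1=0$, the same calculation gives $\operatorname{tr}\arctan(yM_1)=-\operatorname{tr}\arctan(byA)$.

For $t>0$ we have $n\arctan(bt)\ge\arctan(ct)>\arctan t$. Also $\operatorname{tr}M=(1-c)\operatorname{tr}A<0$. Lemma A.3 now gives $P<1/2$, a contradiction.

In particular $P_0<1/2$, so every minimizer has $A\ne0$.

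**Step 3. Every minimizer has $B_1=0$.** If $B_1\ne0$, then $M_1$ is indefinite. It has an eigenvector $v=(v_1,v_2)$ with eigenvalue $\mu>0$, and necessarily $v_1\ne0$. The vector $(v_1,0)=(v+Kv)/2$ satisfies the hypothesis of (ii). So $P$ can be decreased, which is impossible.

**Step 4. The lower bound for $d\ne2$, except when $(d,n,b)=(1,3,7/9)$.** In these cases

$$nd\,(1-1/c)>2. \tag{B.1}$$

This follows from $c>2$ when $nd\ge4$. The only other case is $(d,n,c)=(1,3,5)$, where it is immediate.

The matrix $M_0$ has at most $d$ eigenvalues of each sign. So when $B_1=0$,

$$S=\sum_{j=1}^d\alpha_j\chi_1^2-\sum_{j=1}^d\delta_j\chi_1^2-b\sum_{j=1}^da_j\chi_n^2,\qquad \sum_j\alpha_j-\sum_j\delta_j=\sum_ja_j, \tag{B.2}$$

with nonnegative coefficients. We minimize $P$ over all nonzero forms (B.2). It suffices to show that, up to scale, the only minimizer is $\alpha_j=a_j=1$, $\delta_j=0$.

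A minimizer is indefinite. Its rank is at least 3, since a form (B.2) of rank 2 has $P=1/2$. There is a Lagrange multiplier $\gamma$ such that

$$g(\alpha_j)\ge\gamma,\qquad g(-\delta_j)\le\gamma,\qquad c\,g(-ba_j)\le\gamma,$$

with equality whenever the coefficient concerned is positive.

We claim that $\gamma>1$. If some $a_j=0$, then $\gamma\ge c$. If all $a_j>0$ and $\gamma\le1$, the left side of (A.2) is at most $-nd(1-1/c)$, contrary to (B.1).

It follows that all $\alpha_j$ are positive and that the peak of $g$ is at a positive point. On the negative axis, $g$ is then below 1 and strictly increasing. Hence all $\delta_j=0$.

Some $a_j$ is now positive, so $\gamma<c$. Consequently all $a_j$ are positive and equal, say to 1. By lemma A.1(c), the $\alpha_j$ take at most two values. For $d=1$ we are done.

For $d\ge3$, fix positive integers $p,q$ with $p+q=d$. Consider the forms with eigenvalues

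$$\alpha=1+x/p\ \ (p\text{ times}),\qquad \alpha'=1-x/q\ \ (q\text{ times}),\qquad -b\ \ (nd\text{ times}),$$

for $-p<x<q$. We show that every critical point of $P(x)$ is a strict local minimum. Two such points would enclose a local maximum. So the only critical point is $x=0$, and this will finish the step.

Differentiating the inversion integral gives $P'=\rho(0)(g(\alpha)-g(\alpha'))$ and

$$\frac{P''}{\rho(0)}=\Bigl(\frac1p+\frac12\Bigr)g'(\alpha)+\Bigl(\frac1q+\frac12\Bigr)g'(\alpha')-g[\alpha,\alpha'] .$$

At a critical point, $g(\alpha)=g(\alpha')=\gamma$, say, and (A.1) gives $g(-b)=\gamma/c$.

If $x\ne0$, then $g[\alpha,\alpha']=0$, and (A.3) gives

$$(p+2)\,\alpha g'(\alpha)=\gamma\Bigl(\frac{d(c-1)}{\alpha+b}-2\Bigr).$$

The same holds with $q,\alpha'$ in place of $p,\alpha$. Using $p\alpha+q\alpha'=d$, we find that $P''$ is a positive multiple of

$$(c-1)\Bigl(\frac{q\alpha'}{\alpha+b}+\frac{p\alpha}{\alpha'+b}\Bigr)-2\ \ge\ \frac{d(c-1)}{\alpha\alpha'+b}-2. \tag{B.3}$$

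The inequality is that of Cauchy–Schwarz.

If $x=0$, then $P''$ is a positive multiple of $g'(1)$. By (A.3), it is again a positive multiple of the right side of (B.3), with $\alpha\alpha'=1$.

Finally, $\alpha\alpha'\le d^2/(4pq)\le3d/8$ and $b\le db/3$. So the right side of (B.3) is positive provided $c-2b/3>7/4$. For both rules and $n\ge3$,

$$c-\frac{2b}3\ \ge\ 2-\frac1{3n}-\frac2{3n^2}\ \ge\ \frac{49}{27}\ >\ \frac74 .$$

**Step 5. The lower bound for $d=2$.** Take a minimizer. By step 3 it has $B_1=0$. Suppose that $B_0\ne0$.

Then $M_0$ has a negative eigenvalue. By (i), it has a positive eigenvalue $\alpha_1$ with $g(\alpha_1)<1$, lying beyond the peak of $g$. Also by (i), $g\le1$ at all its nonpositive eigenvalues.

There is at most one further positive eigenvalue $\alpha_2$, and it satisfies $g(\alpha_2)<13/8$. This follows from lemma A.1(c) if $\alpha_2\ge\alpha_1$, and from lemma A.2(b) otherwise. So three eigenvalues of $G_0$ are at most 1, and the fourth is below $13/8$. Therefore

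$$\operatorname{tr}G_0<4+\tfrac58,\qquad \operatorname{tr}G_0^{11}<\tfrac{21}8 .$$

The variation $A+\varepsilon I$ gives $\operatorname{tr}G_0^{11}\ge c\operatorname{tr}g(-bA)$. Identity (A.2) now yields

$$-2=\operatorname{tr}G_0-4+n\operatorname{tr}g(-bA)-2n<\frac58+\frac{21}{8b}-2n .$$

Equivalently, $nb/(1+b)<21/16$. But for $n\ge3$,

$$\frac{nb}{1+b}\ge\frac{n(2n+1)}{(n+1)^2}\ge\frac{21}{16}.$$

Hence $B_0=0$.

We may now take $A=\operatorname{diag}(1+u,1-u)$ with $0\le u\le1$. In polar coordinates, $Z_0^TAZ_0=(1+x)\chi_2^2$, where $x=u\cos\varphi$ and $\varphi$ is uniform. Integrating out the chi-square variables gives

$$P=E\Bigl[\frac{(1+x)^2}{(1+x+b)^2-b^2u^2}\Bigr]^{n/2}\ \ge\ (1+b)^{-n}Eh(x),$$

where

$$h(x)=\Bigl(\frac{1+x}{1+\omega x}\Bigr)^{n/2},\qquad\omega=\frac{1-b}{1+b}.$$

Here $u^2$ was replaced by $x^2$, so the inequality is strict if $u>0$.

For $0<x<1$, the inequality $h'(x)\ge h'(-x)$ is equivalent to

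$$(n-2)\operatorname{artanh}x\ge(n+2)\operatorname{artanh}(\omega x).$$

Since $b\ge2/n$, we have $\omega\le(n-2)/(n+2)$, and this holds by convexity of $\operatorname{artanh}$ on $[0,1)$. Thus $h(x)+h(-x)\ge2$. We conclude that $P\ge(1+b)^{-n}=P_0$, with equality only for $u=0$.

**Step 6. The lower bound for $(d,n,b)=(1,3,7/9)$.** This is ordinary four-fold cross-validation, with $c=7/3$. Here we need the condition $\Sigma_1\ge\Sigma_0/9$.

Write $A=a$. The eigenvalues of $M$ are $\alpha=a+\delta$ and $-\delta$, once each, and $\mu$ and $-\nu=-(ba+\mu)$, three times each. Here $\delta,\mu\ge0$ solve

$$\delta(a+\delta)=\Sigma_0,\qquad\mu(ba+\mu)=\Sigma_1 .$$

Since $(\delta/7)(ba+\delta/7)\le\Sigma_0/9$, the condition implies $\mu\ge\delta/7$. We minimize $P$ over nonzero triples with $a\ge0$, $\delta\ge0$ and $\mu\ge\delta/7$.

A minimizer has $a>0$, so stationarity in $a$ gives $g(\alpha)=\frac73g(-\nu)$. If $\mu>\delta/7$, stationarity in $\mu$ gives $g(\mu)=g(-\nu)$, and this contradicts lemma A.1(d). So $\mu=\delta/7$.

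Suppose that $\delta>0$. Stationarity along this face and identity (A.2) give

$$g(\alpha)-g(-\delta)+\tfrac37\bigl(g(\mu)-g(-\nu)\bigr)=0,$$

$$g(\alpha)+g(-\delta)+3g(\mu)+3g(-\nu)=6 .$$

Eliminating $g(\alpha)$ and $g(\mu)$, we obtain $g(-\delta)=g(-\nu)+3/4$. Since $\nu<\alpha$, lemma A.2(a) gives $g(-\nu)>1/4$. Hence $g(-\delta)>1$.

On the other hand, $\operatorname{tr}M<0$ and

$$\operatorname{tr}\arctan(yM)=\int_0^a\Bigl(\frac y{1+(\delta+t)^2y^2}-\frac{3by}{1+(\mu+bt)^2y^2}\Bigr)dt<0,$$

because $\mu+bt\le\delta+t$ and $3b>1$. The rank is 8, so lemma A.3 gives $g'(0)>0$. Lemma A.1(c) then forces $g(-\delta)<1$, a contradiction.

Therefore $\delta=\mu=0$ and $P=P_0$. In each of steps 4–6 the minimizer was unique up to scale, which proves the statement about equality. ∎

### Proof of theorem 3.3

Part 1 follows from theorems 3.1 and 3.2. Equality holds exactly when $A=aI$, $H_{21}=0$ and $\Sigma=0$. By (2.1), this is the condition in part 2.

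In example 3.1, $\Pr(S>0)$ is continuous in $\sigma$. It equals $P_0$ at $\sigma=0$ and tends to $1/2$ as $\sigma\to\infty$. This gives part 3. ∎

### Proof of theorem 3.4

Normalize so that $A=1$, $\Sigma_0=\sigma^2$ and $\Sigma_1=\sigma^2/n^2$. It suffices to show that the limiting probability $P(\sigma)$ is below $P(0)=P_0$ for small $\sigma>0$.

Let $k=3$. In the notation of step 6,

$$\delta=\sigma^2+O(\sigma^4),\qquad \mu=\sigma^2/(n^2b)+O(\sigma^4).$$

At $\sigma=0$ the form has rank 3. Identities (A.1) and (A.2) give $\gamma:=g(1)=c\,g(-b)=b/(1+b)$. By lemma A.1(a),

$$\frac1{\rho(0)}\frac{dP}{d\sigma^2}\Big|_{\sigma=0}=\gamma-1+\frac{1-\gamma/c}{c}.$$

This equals $-2/15$ for the first rule, where $b=5/4$. It equals $-1/8$ for the second, where $b=2$.

Let $k=2$. The two rules coincide, with $b=3$. In polar coordinates for $(Z_0,Z_1)$,

$$S=R^2v+2\sigma RW,\qquad v=2\cos\varphi-1,$$

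where $R^2\sim\chi_2^2$, $W\sim N(0,1)$ and the uniform angle $\varphi$ are independent. The distribution function of Student's $t_2$ gives

$$P(\sigma)=\frac12+\frac12E\frac v{\sqrt{v^2+4\sigma^2}} .$$

The density of $v$ is $q(v)=\pi^{-1}[(1-v)(3+v)]^{-1/2}$ on $(-3,1)$. Therefore

$$2\bigl(P(0)-P(\sigma)\bigr)=\int_0^3\Bigl(1-\frac v{\sqrt{v^2+4\sigma^2}}\Bigr)\bigl(q(v)-q(-v)\bigr)\,dv .$$

The integral over $(1,3)$ is $O(\sigma^2)$. On $(0,1)$ we have $q(v)-q(-v)\ge Cv$ for some $C>0$. By Fatou's lemma, the integral over $(0,1)$ divided by $\sigma^2$ tends to $+\infty$. Thus $P(\sigma)<P(0)$ for small $\sigma>0$. ∎

### Proof of theorem 4.1

The expansion used for theorem 3.1, applied to the whole sample, shows that $2N$ times the difference of the fitted values of $J$ converges to $Z^TAZ+2Z^TW$. By Assumption 5, $2N$ times the trace term converges to $2\operatorname{tr}H$ for $\mathcal M'$, and to $2(\operatorname{tr}H-\operatorname{tr}A)$ for $\mathcal M$. This proves the formula for $P_\infty$.

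For the lower bound, apply theorem 3.2 with $b=(2n+1)/n^2$, $\Sigma_0=\Sigma$ and $\Sigma_1=\Sigma/n^2$, and let $n\to\infty$. The sum over $p$ in (3.1) converges in probability to $2\operatorname{tr}A$, and $P_0\to\Pr(\chi_d^2>2d)$.

For the upper bound, condition on $W$. The function $Z^TAZ+2Z^TW$ is convex in $Z$ and has mean $\operatorname{tr}A$. The median of a convex function of a Gaussian vector does not exceed its mean (Kwapień, 1994). The interval $(\operatorname{tr}A,2\operatorname{tr}A)$ has positive conditional probability, so $P_\infty<1/2$.

Finally, example 3.1 satisfies Assumption 5. At $\theta^*$ this follows from independence of the folds and the law of large numbers. Replacing $\theta^*$ by $\hat\theta$ changes $N^{-1}\sum_pw_pz_p^T$ by $O_P(k^{-1/2})$, because the second derivatives of the losses are bounded. Continuity in $\sigma$ then gives every value in the stated interval. ∎
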